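# A Short Proof for the Symbolic Control Design of Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Networked Control System (NCS) the feedback loop is closed over a shared channel that delays, drops and quantizes data. Borri, Pola and Di Benedetto designed symbolic controllers for nonlinear NCS with bounded delays and with finite transition systems as specifications. They assume that the plant has a uniformly continuous incremental forward complete Lyapunov function. Under the same assumptions, we give a short, self-contained proof of their approximation, design and refinement theorems. It uses their one-step Lyapunov estimate and one observation: at a reachable state, the symbolic controller keeps all the successors of each input it enables. We make explicit three conventions on which the original proofs rely. The composition accuracy is at least the quantization step, a quantized state includes the held input, and the controller state tracks the quantized samples. We show that the statements are false without these conventions. The third reduces to correct initialization when the specification states are more than two quantization steps apart.

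## 1 Introduction

Networked Control Systems (NCS) connect a physical plant to a remote computing unit through a communication network. The network makes transmission times irregular, delays or loses packets, imposes a schedule on its users and limits the precision of the data. Much of the theory asks whether stability survives these effects; see [2] for a survey.

Logic specifications call for other tools, among them symbolic models [3], in which one symbol represents a whole set of continuous states. These models are compared with the plant through approximate simulation [4] and its alternating version [5], and they can be built for unstable plants [6]. Symbolic models of NCS were proposed in [7] for incrementally stable plants. In [8, 9] they are obtained from a symbolic model of the plant alone, for a different network architecture. Feedback refinement relations [10] give a general theory of controllers that read quantized states.

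This paper concerns the design method of Borri, Pola and Di Benedetto [1], which allows unstable plants and dynamic controllers. Their main result has three parts. The symbolic model approximates the NCS [1, Theorem 1]. A suitable sub-system of that model wins an approximate similarity game [1, Theorem 2]. A Moore machine extracted from the sub-system enforces the specification [1, Theorem 3].

The proof in [1] is a chain through these three statements. It composes two alternating simulation relations and invokes transitivity and feedback composition results from [3]. It then builds runs of the composed system by induction and translates them back to the NCS through two equivalences between models. We know of no other proof of these theorems.

Our contributions are the following.

– *A shorter proof.* Under the assumptions of [1], and with the conventions listed below, each of the three theorems follows directly from at most two short lemmas. Quantization maps transitions of the NCS to transitions of the symbolic model (Lemma 1). At a reachable state, the controller contains every transition of that model under an input it enables (Lemma 2). No theorem depends on another. We use neither the general results of [3], nor the equivalences between models, nor maximality of the controller.

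– *Exact hypotheses.* The proofs in [1] rely on three conventions that its statements omit. The composition accuracy $\theta$ is at least the quantization step $\mu$. States with "the same quantization" also hold the same input. The non-determinism of the Moore machine is resolved in favor of the quantized samples that actually occurred. We do not prove the statements without these conventions, because they are then false (Section 6).

– *Arbitrary choices of the controller.* A correctly initialized Moore machine never blocks, however its non-determinism is resolved. If the specification states are more than $2\mu$ apart, it enforces the specification with accuracy $2\mu$ under every such resolution.

The models, the controller and the estimate in Lemma 1 are due to [1], which builds on [6]. The inclusion in Lemma 1 is the successor condition of a feedback refinement relation [10], and the idea of viewing a quantized closed-loop trajectory as an abstract run comes from there. The converse of Lemma 2, that a sub-system closed under successors is exactly alternatingly simulated by the full model, is used in [6]. The mechanism of Lemma 2 is close to that of [11, Theorem 3], where alternating simulation becomes an inclusion when the quantizer is single-valued. What we add is that the hypothesis of [1] forces this closure, and that closure replaces the remaining machinery.

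Section 2 fixes notation, and Section 3 describes the NCS and the control problem. Sections 4 and 5 contain the proofs. Section 6 gives the counterexamples and Section 7 concludes. The simulation notions are collected in the Appendix.

## 2 Notation and preliminary definitions

*Notation.* We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The infinity norm is $\|\cdot\|$, and the inverse of a relation $\mathcal R$ is $\mathcal R^{-1}$.

*Preliminary definitions.* The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty[$ that vanish at $0$. For a quantization step $\mu>0$ and $x\in\mathbb R^n$, put $[x]=\mu\lfloor x/\mu\rfloor\in\mu\mathbb Z^n$, with the floor taken componentwise. Then $\|x-[x]\|\le\mu$. The *cell* of $x$ is $\{x':[x']=[x]\}$.

## 3 Networked Control Systems and Control Problem

We use the model of [1].

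**Plant.** The plant is $\dot x=f(x,u)$, with $x\in\mathbb R^n$ and $u$ in a finite non-empty set $\mathbf U$. It is forward complete, and $f$ is Lipschitz in $x$ on compact sets. Fix a sampling time $\tau>0$, and let $\bar f(x,u)$ be the state reached from $x$ at time $\tau$ under the constant input $u$.

**Sensor and quantizer.** The samples are $\tilde y_s=x(s\tau)$ and the quantized samples are $y_s=[\tilde y_s]$, for $s\in\mathbb N_0$.

**Network and holder.** Iteration $k\in\mathbb N$ of the loop lasts $N_k$ sampling intervals. In [1], the assumptions on waiting times, bandwidth, delivery, computation and dropouts enter the theorems only through the bound
$$N_k\in I:=\{N_{\min},\dots,N_{\max}\}\subset\mathbb N,$$
which we take as the description of the network. Put $M_1=0$ and $M_{k+1}=M_k+N_k$. During iteration $k$, the controller receives $w_k=y_{M_k}$ and computes $v_k\in\mathbf U$, while the previous input is held:
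$$\tilde y_{s+1}=\bar f(\tilde y_s,v_{k-1}),\qquad M_k\le s<M_{k+1}.\tag{1}$$
The first input $v_0=\tilde u_0\in\mathbf U$ is given.

**Symbolic controller.** The controller is a non-deterministic Moore machine with a finite state set $\Xi_C$:
$$\xi_1\in\Xi_C^0,\qquad \xi_{k+1}\in f_C(\xi_k,w_{k+1}),\qquad v_k=h_C(\xi_k).\tag{2}$$

A specification $Q$ consists of a finite set $X_Q\subset\mathbb R^n$, initial states $X_Q^0\subseteq X_Q$ and transitions $T_Q\subseteq X_Q\times X_Q$.

**Problem 1.** Given $Q$ and $\varepsilon>0$, find $\mu$, a set $\mathbf X_0\subseteq\mathbb R^n$ and a controller (2) with the following property. For each closed-loop sequence $\{\tilde y_s\}$ with $\tilde y_0\in\mathbf X_0$, there is a sequence $\{x_Q^s\}$ such that
$$x_Q^0\in X_Q^0,\qquad (x_Q^s,x_Q^{s+1})\in T_Q,\qquad \|\tilde y_s-x_Q^s\|\le\varepsilon\qquad(s\in\mathbb N_0).\tag{3}$$

## 4 Symbolic Models for NCS

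**Definition 1** ([3]). A *system* is a tuple $(X,X_0,U,\to,Y,H)$ of states, initial states, inputs, transitions $x\xrightarrow{u}x'$, outputs and an output map $H:X\to Y$. An input $u$ is *enabled* at $x$ if $x\xrightarrow{u}x'$ for some $x'$. The system is *non-blocking* if every state has an enabled input, and *symbolic* if $X$ and $U$ are finite. A *run* is a finite or infinite sequence of states that starts in $X_0$ and follows transitions. A state is *reachable* if it lies on a run.

The NCS and its symbolic model are two instances of one construction. Let $D\subseteq\mathbb R^n$ and $G:D\times\mathbf U\to2^D$. A *$(G,u)$-path* is a finite sequence in $D$ whose consecutive terms satisfy $x_{i+1}\in G(x_i,u)$.

**Definition 2.** The system $\mathcal S(D,G)$ has input set $\mathbf U$ and is defined as follows.

- Its initial states are the pairs $(x,\tilde u_0)$ with $x\in D$.
- Its states are the initial states and the tuples $(x_1,\dots,x_N,u)$ such that $N\in I$, $u\in\mathbf U$, and $(x_1,\dots,x_N)$ is a $(G,u')$-path for some $u'\in\mathbf U$. We call the $x_i$ the *samples* of the state and $u$ its *held input*.
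- Its transitions are $(x_1,\dots,x_N,u)\xrightarrow{v}(x'_1,\dots,x'_{N'},v)$, where $v\in\mathbf U$, $N'\in I$ and $(x_N,x'_1,\dots,x'_{N'})$ is a $(G,u)$-path.
- Its output map is $H(x_1,\dots,x_N,u)=(x_1,\dots,x_N)$.

The distance $d$ between two outputs is $\max_i\|x_i-x'_i\|$ if they have the same length, and $+\infty$ otherwise. We quantize states by $[(x_1,\dots,x_N,u)]=([x_1],\dots,[x_N],u)$, so that
$$d(H(x),H([x]))\le\mu.\tag{4}$$

The following assumption of [1] is in force throughout.

**Assumption 1.** The plant has a symmetric incremental forward complete Lyapunov function with modulus of continuity $\gamma$. That is, there are a symmetric $C^1$ function $V$ on $\mathbb R^n\times\mathbb R^n$, a number $\lambda\in\mathbb R$ and $\underline\alpha,\overline\alpha,\gamma\in\mathcal K_\infty$ such that, for all $a,b,c\in\mathbb R^n$ and $u\in\mathbf U$:

- (V1) $\underline\alpha(\|a-b\|)\le V(a,b)\le\overline\alpha(\|a-b\|)$;
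- (V2) $\frac{\partial V}{\partial a}(a,b)f(a,u)+\frac{\partial V}{\partial b}(a,b)f(b,u)\le\lambda V(a,b)$;
- (V3) $V(a,b)-V(a,c)\le\gamma(\|b-c\|)$.

For $p\in\mu\mathbb Z^n$ and $u\in\mathbf U$, put
$$F(p,u)=\{p'\in\mu\mathbb Z^n: V([\bar f(p,u)],p')\le(e^{\lambda\tau}+2)\gamma(\mu)\}.$$
Regarding $\bar f$ as a set-valued map with singleton values, define
$$S=\mathcal S(\mathbb R^n,\bar f),\qquad S_*=\mathcal S(\mu\mathbb Z^n,F).$$
These are the systems $S(\bar\Sigma_d)$ and $S_*(\bar\Sigma_d)$ of [1]. Every input is enabled at every state of $S$. Every initial state $\xi$ of $S_*$ is also initial in $S$ and satisfies $[\xi]=\xi$.

**Lemma 1.** *For all $a\in\mathbb R^n$ and $u\in\mathbf U$, we have $[\bar f(a,u)]\in F([a],u)$. Hence quantization maps states of $S$ to states of $S_*$, and $x\xrightarrow{v}x'$ in $S$ implies $[x]\xrightarrow{v}[x']$ in $S_*$.*

*Proof.* By (V3) and symmetry, quantizing one argument of $V$ increases its value by at most $\gamma(\mu)$. By (V2), $e^{-\lambda t}V$ is non-increasing along any two solutions with the same constant input. By (V1), $V(a,a)=0$. Therefore
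$$
\begin{aligned}
V\big([\bar f([a],u)],[\bar f(a,u)]\big)&\le V\big(\bar f([a],u),\bar f(a,u)\big)+2\gamma(\mu)\\
&\le e^{\lambda\tau}V([a],a)+2\gamma(\mu)\le(e^{\lambda\tau}+2)\gamma(\mu).
\end{aligned}
$$
Thus $(\bar f,u)$-paths quantize to $(F,u)$-paths, which gives the second assertion. ∎

**Theorem 1.** *Under Assumption 1, if $\mu\le\varepsilon$ then $S_*\preceq^{s,\mathrm{alt}}_\varepsilon S$.*

*Proof.* Relate $[x]$ to $x$ for each state $x$ of $S$. In Definition 4 of the Appendix, condition (i) holds because each initial state of $S_*$ is related to itself. Condition (ii) follows from (4), and (iii′) from Lemma 1. ∎

## 5 NCS Symbolic Control Design

As in [1], the specification is rewritten as a finite system $S(Q)$ with one dummy input. Its initial states are the points of $X_Q^0$. Its states are these points and the tuples $(a_1,\dots,a_N)\in X_Q^N$ with $N\in I$ and $(a_i,a_{i+1})\in T_Q$ for $i<N$. There is a transition $q\to q'$ when the last entry of $q$ and the first entry of $q'$ form a pair in $T_Q$. The output map is the identity.

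**Problem 2.** Given $\varepsilon>0$, find $\mu,\theta>0$, a symbolic system $S_C$ and a strong $A\theta A$ simulation relation $\mathcal R$ from $S_C$ to $S$ such that:

1. $S\times^{\mathcal R}_\theta S_C\preceq_\varepsilon S(Q)$;
2. $S\times^{\mathcal R}_\theta S_C$ is non-blocking;
3. $\mathcal R^{-1}(\{x\})=\mathcal R^{-1}(\{x'\})$ for all states $x,x'$ of $S$ with $[x]=[x']$.

The equality $[x]=[x']$ includes equality of the held inputs, as it does in the proof of [1, Theorem 2].

A *sub-system* of $S_*$ is a system obtained by keeping some of its states, initial states, inputs and transitions, with the same output map.

**Definition 3.** A non-blocking sub-system $S_C$ of $S_*$ is *admissible* if
$$S_C\preceq_\mu S(Q)\qquad\text{and}\qquad S_C\preceq_0^{s,\mathrm{alt}}S_*.$$
We denote relations witnessing these two properties by $\mathcal R_Q$ and $\mathcal R_0$, respectively. We write $U_C(\xi)$ for the set of inputs enabled at $\xi$ in $S_C$.

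The controller $S_{C^*}$ of [1] is defined as the maximal admissible sub-system. Our results hold for every admissible sub-system, so they cover $S_{C^*}$.

Each reachable state of $S_C$ is $\mathcal R_Q$-related to a state of $S(Q)$, so its samples are grid points within $\mu$ of $X_Q$. There are therefore finitely many reachable states. The other states play no role, and deleting them leaves an admissible system that is symbolic.

**Lemma 2.** *Let $S_C$ be admissible, let $\xi$ be reachable in $S_C$, and let $v\in U_C(\xi)$. Then every transition $\xi\xrightarrow{v}\xi'$ of $S_*$ is a transition of $S_C$.*

*Proof.* States related by $\mathcal R_0$ have the same samples, so they are equal as soon as they hold the same input.

Suppose that $(\xi,\xi)\in\mathcal R_0$, $v\in U_C(\xi)$ and $\xi\xrightarrow{v}\xi'$ in $S_*$. Condition (iii′) gives a transition $\xi\xrightarrow{v}\xi''$ of $S_C$ with $(\xi'',\xi')\in\mathcal R_0$. Both $\xi'$ and $\xi''$ hold $v$, so $\xi''=\xi'$. Thus the transition belongs to $S_C$, and $(\xi',\xi')\in\mathcal R_0$.

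All initial states hold $\tilde u_0$, so (i) gives $(\xi,\xi)\in\mathcal R_0$ for each initial state of $S_C$. By induction along runs, the same is true of every reachable state. ∎

**Theorem 2.** *Under Assumption 1, let $S_C$ be admissible, and let $\mu\le\theta$ and $\mu+\theta\le\varepsilon$. Then*
$$\mathcal R=\{([x],x): x\text{ is a state of }S\text{ and }[x]\text{ is reachable in }S_C\}$$
*is a strong $A\theta A$ simulation relation from $S_C$ to $S$ that solves Problem 2.*

*Proof.* Each initial state of $S_C$ is related to itself, which gives (i). Condition (ii) follows from (4) and $\mu\le\theta$. Let $([x],x)\in\mathcal R$, $v\in U_C([x])$ and $x\xrightarrow{v}x'$. By Lemmas 1 and 2, $[x]\xrightarrow{v}[x']$ in $S_C$, so $([x'],x')\in\mathcal R$. Since $S$ enables every input, this proves (iii′). Since $U_C([x])\ne\varnothing$, it also proves requirement 2. Requirement 3 is immediate from the definition of $\mathcal R$.

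For requirement 1, relate a state $(x,[x])$ of the composition to $q$ whenever $([x],q)\in\mathcal R_Q$. Initial states and transitions of the composition project to those of $S_C$, so (i) and (iii) are inherited from $\mathcal R_Q$. By (4), $d(H(x),q)\le2\mu\le\varepsilon$, which is (ii). ∎

We turn to the Moore machine of [1]. Let $\Xi_C$ be the set of reachable states of $S_C$, and $\Xi_C^0$ the set of its initial states. Choose any $h_C(\xi)\in U_C(\xi)$, and put
$$f_C(\xi,w)=\{\xi':\ \xi\xrightarrow{h_C(\xi)}\xi'\text{ in }S_C\text{ and the last sample of }\xi'\text{ is }w\}.\tag{5}$$
Let $\mathbf X_0=\{a\in\mathbb R^n:([a],\tilde u_0)\in\Xi_C^0\}$. This is the set used in [1], since $\mathcal R(\Xi_C^0)=\mathbf X_0\times\{\tilde u_0\}$. As there, it is empty if $S_C$ has no initial state.

For a closed-loop evolution, group the quantized samples by iteration:
$$\eta_1=(y_0,\tilde u_0),\qquad \eta_{k+1}=(y_{M_k+1},\dots,y_{M_{k+1}},v_k).$$

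**Theorem 3.** *Under Assumption 1, let $S_C$ be admissible and $2\mu\le\varepsilon$. Let $\tilde y_0\in\mathbf X_0$, and start the controller (5) at $\xi_1=\eta_1$. For every sequence of delays in $I$, the following hold.*

*a) Whichever states $\xi_2,\dots,\xi_k$ the controller has chosen, $\eta_{k+1}\in f_C(\xi_k,w_{k+1})$. So the controller never blocks, and it can always choose $\xi_{k+1}=\eta_{k+1}$.*

*b) If it chooses $\xi_k=\eta_k$ for all $k$, then some sequence $\{x_Q^s\}$ satisfies (3).*

*Proof.* a) By the choice of $\xi_1$ and by (5), the state $\xi_k$ is reachable, has last sample $w_k=y_{M_k}$, and holds $v_{k-1}$. By (1) and Lemma 1, $(y_{M_k},\dots,y_{M_{k+1}})$ is an $(F,v_{k-1})$-path. Hence $\xi_k\xrightarrow{v_k}\eta_{k+1}$ in $S_*$, and also in $S_C$ by Lemma 2. The last sample of $\eta_{k+1}$ is $w_{k+1}$, as (5) requires.

b) The sequence $\{\eta_k\}=\{\xi_k\}$ is a run of $S_C$, so $\mathcal R_Q$ matches it step by step with a run $\{q_k\}$ of $S(Q)$. Concatenating the $q_k$ gives a sequence $\{x_Q^s\}$ that starts in $X_Q^0$, follows $T_Q$ and satisfies $\|y_s-x_Q^s\|\le\mu$. Hence $\|\tilde y_s-x_Q^s\|\le2\mu\le\varepsilon$. ∎

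This completes the proof of the three theorems. The evolution $\xi_k=\eta_k$ is the one constructed in the proof of [1, Theorem 3]. It is causal, but in general it cannot be selected from $w_k$ alone. It can be implemented by transmitting all the samples of $\eta_k$, provided that $I$ accounts for the longer packets. For separated specifications this is unnecessary.

**Corollary 1.** *Under the hypotheses of Theorem 3, suppose that distinct points of $X_Q$ are more than $2\mu$ apart. Then, for every choice of $\xi_2,\xi_3,\dots$ allowed by (5), some sequence $\{x_Q^s\}$ satisfies (3).*

*Proof.* Use $\mathcal R_Q$ to match the run $\{\xi_k\}$ with a run $\{q_k\}$ of $S(Q)$, and put $q'_1=q_1$. By Theorem 3 a), $\eta_{k+1}$ is a successor of $\xi_k$ in $S_C$. So there is a transition $q_k\to q'_{k+1}$ with $(\eta_{k+1},q'_{k+1})\in\mathcal R_Q$. The last entries of $q_k$ and $q'_k$ both lie within $\mu$ of $w_k$, so they coincide. Thus $\{q'_k\}$ is a run of $S(Q)$ that matches $\{\eta_k\}$, and we conclude as in Theorem 3 b). ∎

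## 6 Examples on the Necessity of the Conventions

This section is not used in the proofs above. It shows that none of the three conventions can simply be dropped.

### The inequality $\mu\le\theta$

Theorem 2 of [1] requires $\mu+\theta\le\varepsilon$ but not $\mu\le\theta$. Suppose that some relation solves Problem 2 for a sub-system $S_C$ of $S_*$ with an initial state $(p,\tilde u_0)$. By (i), that state is related to some $(a,\tilde u_0)$. By requirement 3 and (ii), the whole cell of $a$ lies within $\theta$ of $p$, and so does its closure. The closure contains a grid point other than $p$, so $\theta\ge\mu$.

Thus our Theorem 2 covers every choice with $\mu+\theta\le\varepsilon$ for which a solution with an initial state exists. All these choices satisfy $2\mu\le\varepsilon$, so Theorem 3 covers them too.

### A scalar NCS

For the other two conventions, consider
$$\dot x=u-x,\quad \mathbf U=\{-10,0,10\},\quad \tilde u_0=0,\quad \tau=4,\quad I=\{2,3\},\quad \mu=\theta=1,\quad \varepsilon=2.$$
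Assumption 1 holds with $V(a,b)=\sqrt{1+(a-b)^2}-1$, $\lambda=0$ and $\gamma(r)=r$. The set $F(p,u)$ consists of the integers within $3$ of $[\bar f(p,u)]$. For $|a|\le14$ we have $|\bar f(a,u)-u|\le24e^{-4}<1$. Hence
$$F(p,u)\subseteq Z_u:=\{u-4,\dots,u+4\}\qquad\text{for }|p|\le14.$$

Put $A_j=Z_0+j/7$ for $j=0,\dots,6$. Let $X_Q$ be the union of the pairwise disjoint sets $A_0,\dots,A_6,Z_{10},Z_{-10}$. Let $X_Q^0=A_0$ and
$$T_Q=\bigcup_{j=0}^5(A_j\times A_{j+1})\ \cup\ \big((A_4\cup A_5\cup Z_{10})\times Z_{10}\big)\ \cup\ \big((A_5\cup A_6\cup Z_{-10})\times Z_{-10}\big).$$
So the plant must leave the origin upward just after time $4$ or $5$, or downward just after time $5$ or $6$.

Let $S_C$ be the part of $S_*$ reachable from $(0,0)$ under the following rule, with all successors kept.

- At the initial state, enable $0$.
- At any other state holding $0$, enable $10$ if it has two samples and $-10$ if it has three.
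- At a state holding $\pm10$, enable the held input.

This system is non-blocking, and the identity relation shows that $S_C\preceq_0^{s,\mathrm{alt}}S_*$.

Along an infinite run, let $p_0,\dots,p_m$ be the samples of the first three states. They lie in $Z_0$. Either $m\in\{4,5\}$ and all later samples lie in $Z_{10}$, or $m\in\{5,6\}$ and all later samples lie in $Z_{-10}$. Replacing $p_s$ by $p_s+s/7$ for $s\le m$ and dropping the held inputs therefore gives a run of $S(Q)$ within distance $1$. Its $k$-th state depends only on the first $k$ states of the given run. So the pairs of corresponding states, over all runs, form a $1$-approximate simulation relation, and $S_C$ is admissible.

The two arguments below apply to any admissible sub-system with $(0,0)$ as an initial state. In particular, they apply to a maximal one containing this $S_C$.

### The held input in requirement 3

The statement of Problem 2 in [1] compares only the samples of $x$ and $x'$. Suppose that a strong $A\theta A$ simulation relation met this stronger requirement in the example.

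By (i), (ii) and (iii′), some successor $\xi$ of $(0,0)$ is related to a state $(x_1,x_2,v)$ with $|x_2|\le1$. Then $\xi$ is also related to $(x_1,x_2,10)$. By (iii′), $\xi$ has a successor whose first sample is within $1$ of $\bar f(x_2,10)>9$. That sample has index $3$ along a run of the controller, so admissibility places it within $1$ of $A_3\subset[-4,5[$. This is a contradiction.

### The choice of the controller state

Let $\tilde y_0=0$. Then $w_1=w_2=0$ for all delays. So a pair $(v_1,v_2)$ that a controller (2) can produce for one delay sequence can be produced for all of them. Each pair violates (3) for suitable delays.

- If $v_1\ne0$, take $N_1=2$. Then $|\tilde y_3|>9$, while $x_Q^3\in A_3$.
- If $v_1=0$ and $v_2=-10$, take $N_1=N_2=2$. Then $\tilde y_5<-9$, while $x_Q^5\in A_5\cup Z_{10}$.
- If $v_1=0$ and $v_2\ne-10$, take $N_1=N_2=3$. Then $\tilde y_6=0$ forces $x_Q^6\in A_6$ and hence $x_Q^7\in Z_{-10}$, while $\tilde y_7\ge0$.

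Therefore no controller of the form (2) that never blocks satisfies (3) along all its evolutions from $\tilde y_0=0$. By Theorem 3 a), this includes the correctly initialized controller (5). So [1, Theorem 3] is false if it is read as a statement about every resolution of the controller's non-determinism.

## 7 Conclusions

Under bounded delays and Assumption 1, the three theorems of [1] follow from a one-step quantization estimate and a closure property of the controller. The proof applies to every admissible controller. It needs $\mu\le\theta$, quantized states that include the held input, and a controller state that tracks the quantized samples. The original proofs use the same conventions, and the theorems fail without them. When the specification states are more than $2\mu$ apart, tracking can be replaced by correct initialization.

## Appendix

Approximate simulation is taken from [4], strong alternating simulation from [1], and feedback composition from [3] as adapted in [1]. Only the definitions are used. Below, $S_1$ and $S_2$ are systems with state sets $X_1,X_2$ and output maps $H_1,H_2$, whose outputs lie in a common set with distance $d$.

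**Definition 4.** For $\varepsilon\ge0$ and $\mathcal R\subseteq X_1\times X_2$, consider the following conditions.

- (i) Each initial state of $S_1$ is related to some initial state of $S_2$.
- (ii) If $(x_1,x_2)\in\mathcal R$, then $d(H_1(x_1),H_2(x_2))\le\varepsilon$.
- (iii) If $(x_1,x_2)\in\mathcal R$ and $x_1\xrightarrow{u_1}x'_1$, then there is a transition $x_2\xrightarrow{u_2}x'_2$ with $(x'_1,x'_2)\in\mathcal R$.
- (iii′) If $(x_1,x_2)\in\mathcal R$ and $u$ is enabled at $x_1$, then $u$ is enabled at $x_2$, and for each $x_2\xrightarrow{u}x'_2$ there is $x_1\xrightarrow{u}x'_1$ with $(x'_1,x'_2)\in\mathcal R$.

A relation satisfying (i), (ii) and (iii) is an *$\varepsilon$-approximate simulation relation* from $S_1$ to $S_2$. We write $S_1\preceq_\varepsilon S_2$ if one exists. A relation satisfying (i), (ii) and (iii′) is a *strong alternating $\varepsilon$-approximate (strong $A\varepsilon A$) simulation relation* from $S_1$ to $S_2$. We write $S_1\preceq_\varepsilon^{s,\mathrm{alt}}S_2$ if one exists.

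**Definition 5.** Let $\mathcal R$ be a strong $A\theta A$ simulation relation from $S_2$ to $S_1$. The *feedback composition* $S_1\times_\theta^{\mathcal R}S_2$ has state set $\mathcal R^{-1}$. A state $(x_1,x_2)$ has output $H_1(x_1)$, and it is initial when both components are initial. Two states are joined by a transition $(x_1,x_2)\xrightarrow{u}(x'_1,x'_2)$ when $x_1\xrightarrow{u}x'_1$ and $x_2\xrightarrow{u}x'_2$.
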